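# Compositional Traffic Control Is Robustly Complete for Recoverable Neighborhoods Joined by Long Metered Roads

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider signalized traffic networks made of $N$ neighborhoods of bounded size joined by metered roads. Each neighborhood has its own adversarial disturbance and its own temporal logic objective, given by a deterministic Büchi automaton and subject to a local recoverability condition. Suppose some controller, possibly centralized and with unbounded memory, meets the objectives and stabilizes the connecting roads under perturbations of size $\delta$, without relying on incoming traffic to arrive. We prove that the unperturbed network is then correctly controlled by finite-memory controllers that are synthesized one neighborhood at a time and exchange no messages. For fixed $\delta$, they need $O(\log N)$ spare storage per connecting road. On maps of polynomial growth the storage is independent of $N$, and a linear-time algorithm either certifies these controllers or proves that no robust controller exists. In contrast, the problem is EXPTIME-hard on a single corridor if the roads are short or unmetered, and NP-hard without recoverability. With no margin and no bound on the size of the objective, it is undecidable.

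## I. Introduction

Coogan, Aydin Gol, Arcak, and Belta [1] showed how to synthesize provably correct signal controllers from linear temporal logic (LTL) objectives. Their method computes each transition of a finite abstraction cheaply, but a gridded abstraction still has exponentially many states in the number of links. They closed by suggesting that networks of neighborhoods joined by a few long roads might be treated compositionally.

Compositional methods were later developed using supply and demand contracts [2], time-varying contracts [3], and contracts switched by a central supervisor [4]. These methods are sound. To our knowledge, none is guaranteed to succeed on the networks that a centralized controller can handle. Completeness results exist for robust abstractions [5] and for monotone systems [6], [7], but they treat the system as a whole.

In this paper, we show that long roads make scalability and completeness compatible. Each neighborhood converts the queues on its adjacent roads into prices and plays an optimal strategy of a local game at those prices. If the objective can be met with a margin $\delta$ by any controller, for any road lengths, then these local controllers meet it in the unperturbed network once the roads have enough spare storage. If the map has polynomial growth, the required storage does not depend on the size of the network. In that case, examining regions of bounded radius either certifies the controllers or rules out margin $\delta$, in linear time.

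The result has the following restrictions.

- Neighborhoods have bounded size and independent disturbances, and the roads between them are metered.
- Objectives are local, are given by deterministic Büchi automata, and satisfy a recoverability condition. The condition is automatic for recurrence formulae, and for response and signal timing requirements that must hold from any initial timer state.
- The margin includes tolerance to drivers who leave the network instead of entering a neighborhood.
- The constants are exponential in the size of a neighborhood, and we make no claim that they are practical.

We prove lower bounds showing that long roads, meters, recoverability, and a margin are each needed.

Several ingredients come from earlier work. Using queues as prices is the idea behind max-pressure control [8], [9], which has been extended to particular timing constraints [10]; see [11] for a recent review. Exponential prices appear in [12]. Our controller is closest to that of Wei and Neely [13] for stochastic renewal systems coupled through time averages. Reducing vector objectives to scalar games goes back to Blackwell [14] and is used for mean-payoff games in [15]. Alternating between payoff and Büchi strategies is also standard [16]. Our use of a margin follows [5], and our locality argument is related to the averaging of local linear programs on graphs of bounded growth [17]. What is new is the completeness theorem for adversarial temporal logic synthesis, with road storage and per-neighborhood computation that do not grow with the network.

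Section II recalls two facts about games. Sections III and IV give the model and the problem. Section V constructs local abstractions, and Section VI relates realizability to prices. Section VII contains the controller, the main theorem, and the lower bounds. Section VIII gives an example, and Section IX concludes.

## II. Preliminaries

A *box* is a product of intervals. Vector inequalities are elementwise, $\|\cdot\|$ is the $\ell_1$ norm, and $z^+=\max\{z,0\}$. All problem data are rational.

A *transition system* $(\mathcal Q,\mathcal U,\to)$ has finite sets of states and actions, and each state-action pair has at least one successor. We regard it as a game in which a controller selects the action and an adversary selects the successor. A strategy is *positional* if it uses no memory.

**Fact 1** (Büchi games [18]). *Given $A\subseteq\mathcal Q$, let $W$ be the set of states from which the controller can force infinitely many visits to $A$. The set $W$ is computable, and from any other state the adversary can force finitely many visits. Call an action* permitted *at $q\in W$ if all its successors lie in $W$. Every state of $W$ has a permitted action. A computable positional strategy, using permitted actions only, reaches $A$ from every state of $W$ in fewer than $|\mathcal Q|$ steps.*

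**Fact 2** (Mean-payoff games [19], [20]). *Restrict the game to $W$ and the permitted actions, and assign a real reward to each state-action pair. Each $q\in W$ has a value $v(q)$. The controller has a positional strategy that makes the lower limit of the average reward at least $v(q)$ from every $q$. The adversary has one that makes the upper limit at most $v(q)$. For rational rewards, the values and strategies are computable.*

If the rewards are at most $B$ in absolute value, then any $k$ consecutive steps of the controller's optimal strategy earn at least

$$k\min_{q\in W}v(q)-2|\mathcal Q|B. \tag{1}$$

Indeed, the path splits into cycles and fewer than $|\mathcal Q|$ other steps. Each cycle has mean reward at least $\min_W v$, since the adversary could repeat it forever.

## III. Signalized Networks of Neighborhoods

### A. Traffic Dynamics

We use the model of [1]. Each link $l$ ends at an intersection, and it either starts at another intersection or is an *entry link*. Its queue is $x_l\in[0,x_l^{\rm cap}]$ and its saturation flow is $c_l$. A fraction $\beta_{lk}$ of its outflow turns onto the downstream link $k$, and the remainder leaves the network.

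At each step, every intersection selects a *phase* $s$ from a given family of subsets of its incoming links. Links in the phase are *actuated*. They share downstream space according to positive supply ratios $\alpha^s_{lk}$ with $\sum_{l\in s}\alpha^s_{lk}=1$. An actuated link has outflow

$$f_l=\min\Big\{x_l,\ c_l,\ \min_{k:\beta_{lk}\ne0}\frac{\alpha^s_{lk}}{\beta_{lk}}\,(x_k^{\rm cap}-x_k)\Big\}, \tag{2}$$

and any other link has $f_l=0$. With exogenous arrivals $d_l\ge0$, the queues evolve as

$$x_l[t+1]=\min\Big\{x_l^{\rm cap},\ x_l-f_l+\sum_j\beta_{jl}f_j+d_l\Big\}. \tag{3}$$

We allow cycles, merges, and blocking at diverges, and we do not assume monotonicity.

### B. Neighborhoods and Connectors

Partition the intersections into *neighborhoods* $1,\dots,N$. The set $\mathcal E$ of *connectors* consists of all links that join different neighborhoods, together with any chosen entry links. All other links are *internal*. We write $y_e$ for the queue on connector $e$, and $\mathbf x_i\in\mathcal X_i$ for the vector of internal queues of neighborhood $i$.

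Let $\nu(e)$ be the neighborhood in which $e$ ends, and let $\mathcal E_i$ be the set of connectors with an end in $i$. For $w\in\mathbb R^{\mathcal E}$, put $\|w\|_i=\sum_{e\in\mathcal E_i}|w_e|$. Then $\sum_i\|w\|_i\le2\|w\|$.

**Assumption 1** (Meters). *At each step the controller selects $u_e\in[0,c_e]$ for every connector, and $u_e$ replaces $c_e$ in (2).*

**Assumption 2** (Independent disturbances). *The disturbance set is $\mathcal D_1\times\dots\times\mathcal D_N\times\mathcal D_{\mathcal E}$, where $\mathcal D_i$ acts on the internal links of neighborhood $i$ and $\mathcal D_{\mathcal E}$ acts on the connectors. Each factor is a finite union of compact boxes.*

Arrivals on different connectors may be correlated. We let $n_{\mathcal D}$ be the number of boxes in $\mathcal D_{\mathcal E}$. We fix $c\ge1$ that bounds, for every connector, its saturation flow, its exogenous arrivals, and its largest possible inflow $\sum_l\beta_{le}c_l$.

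The *map* is the undirected graph in which two neighborhoods are adjacent if a connector joins them. We take it to be connected and write $\operatorname{dist}$ for its distance. It has *growth $\gamma$* if every ball of radius $r$ contains at most $\gamma(r)$ neighborhoods. Towns placed in the plane at bounded density and joined by roads of bounded length give quadratic growth.

Let $\sigma_e$ be the maximum of $1$ and the numbers $\beta_{le}c_l/\alpha^s_{le}$. The *storage* of connector $e$ is $y_e^{\max}=x_e^{\rm cap}-\sigma_e$. A connector that stays within its storage never blocks or refuses traffic. Hence the trajectories with $y[t]\le y^{\max}$ for all $t$ are the same in the given network and in the *free network*, in which all connectors have infinite capacity.

### C. Local Form of the Dynamics

An *action* $a_i$ of neighborhood $i$ consists of its phases and of the meter settings $u_e$ with $\nu(e)=i$. For a link $l$ that ends in $i$, define the *offered flow* $\hat f_l(\mathbf x_i,a_i)$ as $f_l$ with two changes. The supply terms of connectors are deleted, and if $l$ is itself a connector, $\min\{x_l,c_l\}$ is replaced by $u_l$. For $\theta\in[0,1]^{\mathcal E}$, define $F_i$ on each internal link $l$ by

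$$F_{i,l}(\mathbf x_i,a_i,\mathbf d_i,\theta)=\min\Big\{x_l^{\rm cap},\ x_l-\hat f_l+\sum_{j\notin\mathcal E}\beta_{jl}\hat f_j+\sum_{e\in\mathcal E}\theta_e\beta_{el}\hat f_e+d_l\Big\}.$$

Define the *net removal* $\rho_i(\mathbf x_i,a_i)\in[-c,c]^{\mathcal E}$ by

$$\rho_{i,e}=\begin{cases}\hat f_e&\text{if $e$ ends in $i$,}\\ -\sum_l\beta_{le}\hat f_l&\text{if $e$ starts in $i$,}\\ 0&\text{otherwise.}\end{cases}$$

Let $\tilde a_i$ be $a_i$ with each $u_e$ replaced by $\min\{u_e,y_e\}$. The free network is then

$$\mathbf x_i[t+1]=F_i(\mathbf x_i,\tilde a_i,\mathbf d_i,\mathbf 1),\qquad y[t+1]=y+\mathbf d_{\mathcal E}-\sum_i\rho_i(\mathbf x_i,\tilde a_i). \tag{4}$$

**Lemma 1.** *At every step of the free network:*

*(a) $\mathbf x_i[t+1]=F_i(\mathbf x_i,a_i,\mathbf d_i,\theta)$ for some $\theta\in[0,1]^{\mathcal E}$;*

*(b) $-c\le y_e[t+1]-y_e\le2c$;*

*(c) if $y_e\ge c$, then $y_e[t+1]\le y_e+d_e-\sum_i\rho_{i,e}(\mathbf x_i,a_i)$.*

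*Proof.* Passing from $a_i$ to $\tilde a_i$ changes only the offered flows of connectors, and it cannot increase them. For (a), let $\theta_e$ be the ratio of the new offered flow to the old one, with $0/0=1$. Part (b) follows from the choice of $c$. For (c), the outflow of $e$ is unchanged because $u_e\le c\le y_e$, and its inflow is not increased. ∎

## IV. Problem Formulation and Approach

The objective of neighborhood $i$ is given by a *monitor*. This is a deterministic finite automaton with state set $M_i$. At each step it reads the phases of the neighborhood and the truth values of finitely many box predicates on $\mathbf x_i$.

A *configuration* is a pair $(\mathbf x_i,m_i)\in\mathcal X_i\times M_i$. We are given a nonempty set $I_i$ of *initial* configurations and a set $A_i$ of *accepting* ones. Each is a finite union of sets of the form box $\times\{m\}$. The objective is to visit $A_i$ infinitely often. This covers every LTL formula that has a deterministic Büchi automaton, including all conjunctions of invariance, recurrence, response, and deadline requirements.

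The network has *local size $b$* if exogenous arrivals on connectors are at most $b$ and each neighborhood can be described in $b$ bits. The description includes the objective, the set $\mathcal D_i$, and all parameters of the adjacent connectors except their capacities.

**Control Synthesis Problem.** *Given $Y_0\ge0$, find a controller with the following property. From all initial configurations in $I_1\times\dots\times I_N$ and all connector queues $y_e[0]\le Y_0$, and for all disturbances, every neighborhood $i$ visits $A_i$ infinitely often and $y[t]\le y^{\max}$ for all $t$.*

The exact problem is undecidable (Theorem 2). We therefore compare our method with controllers that have a margin.

**Definition 1.** The *$\delta$-perturbed network* is (4) with three additional choices for the adversary at each step:

1. It may replace $\mathbf 1$ by any $\theta\in[0,1]^{\mathcal E}$.
2. It may move each $\mathbf x_i[t+1]$ within $\mathcal X_i$ by at most $\delta$ in each coordinate.
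3. It may add up to $\delta$ vehicles to each connector.

The specification is *$\delta$-realizable* if some controller of this network ensures that every neighborhood $i$ visits $A_i$ infinitely often and that $y[t]/t\to0$. This is required from all initial configurations, with $y[0]=0$.

The first choice models drivers who leave the network at the end of a connector. It prevents a neighborhood from depending on traffic that other neighborhoods supply. The controller in Definition 1 may use the entire history of the network, and it may let the connector queues grow without bound. Thus a specification that is not $\delta$-realizable cannot be met with this margin for any road lengths.

Our approach is to assign a price to each connector. At fixed prices, the game on the whole network separates into one game for each neighborhood. We show that realizability implies an inequality between the values of these games, and that a slightly weaker inequality suffices for decentralized control.

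## V. Local Finite State Representations

Fix a rational $\delta\in(0,1]$ and set

$$\varepsilon=\delta/100,\qquad \kappa=\varepsilon/c,\qquad \zeta=1/(1+\kappa).$$

The maps $F_i$ and $\rho_i$ are built from affine maps and minima. Let $\Lambda\ge1$ be a common rational Lipschitz constant for them with respect to $(\mathbf x_i,u)$ in the maximum norm, uniform in the other arguments. Put $h=\varepsilon/\Lambda$.

### A. Local Abstraction

**Definition 2.** Partition $\mathcal X_i$ into boxes with sides at most $h$, in a way that respects the predicates, $I_i$, and $A_i$. The *local abstraction* $(\mathcal Q_i,\mathcal U_i,\to)$ is defined as follows.

- A state is a box together with a monitor state.
- An action is an action of the neighborhood whose meter settings are multiples of $h$.
- We have $q\xrightarrow{a}q'$ if the monitor state is updated correctly and $F_i(\mathbf x,a,\mathbf d,\theta)$ lies in the box of $q'$ for some $\mathbf x$ in the box of $q$, some $\mathbf d\in\mathcal D_i$, and some $\theta$.

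We put $r_i(q,a)=\rho_i(\mathbf x_q,a)$, where $\mathbf x_q$ is the center of the box of $q$.

The transitions are computable. After $\theta_e\hat f_e$ is replaced by a variable in $[0,\hat f_e]$, each is defined by a Boolean combination of linear inequalities. We regard $I_i$ and $A_i$ as subsets of $\mathcal Q_i$, and we let $n$ be an upper bound on all $|\mathcal Q_i|$. The numbers $c$, $\Lambda$, and $n$ can be chosen to depend only on $b$ and $\delta$.

**Lemma 2.** *Let $q$ be the abstract state that contains the current configuration of neighborhood $i$.*

*(a) Suppose an action $a\in\mathcal U_i$ is applied in the free network. Then the next abstract state is an $a$-successor of $q$, and $\|\rho_i(\mathbf x_i,a)-r_i(q,a)\|_\infty\le\varepsilon$.*

*(b) Suppose any action $a_i$ is applied in the $\delta$-perturbed network. Let $\hat a\in\mathcal U_i$ be $\tilde a_i$ with its meter settings rounded down. Then $\|\rho_i(\mathbf x_i,\tilde a_i)-r_i(q,\hat a)\|_\infty\le\varepsilon$. Moreover, the adversary can bring about any $\hat a$-successor of $q$, independently in each neighborhood.*

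*Proof.* Both estimates follow from $\Lambda h=\varepsilon$. The first claim of (a) is Lemma 1(a).

For the last claim of (b), let $(\mathbf x,\mathbf d,\theta)$ witness $q\xrightarrow{\hat a}q'$. The adversary uses the same $\mathbf d$, and the same $\theta_e$ on the connectors that end in $i$. The point $F_i(\mathbf x_i,\tilde a_i,\mathbf d,\theta)$ is within $\varepsilon\le\delta$ of $F_i(\mathbf x,\hat a,\mathbf d,\theta)$, so it can be moved there. By Assumption 2, these choices place no constraint on the other neighborhoods. ∎

### B. Recoverability

Let $W_i\subseteq\mathcal Q_i$ be the winning set of Fact 1 for $A_i$.

**Assumption 3** (Recoverability). *In each local abstraction, the controller can force a visit to $I_i$, in zero or more steps, from every state of $W_i$.*

In words, a neighborhood that can still meet its objective can also return to some admissible initial configuration. This is a reachability test on one neighborhood.

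The assumption holds automatically, for every $\delta$, whenever $A_i\subseteq I_i$. The following objectives have this form.

- **Recurrence.** Consider $\bigwedge_k\Box\Diamond\psi_k$, where each $\psi_k$ is built from atomic propositions, Boolean operators, and $\bigcirc$. A monitor stores the last few letters and waits for each $\psi_k$ in turn. All its states accept the same language. Taking $I_i=\mathcal X_i\times M_i$ therefore asks exactly that the formula hold from every initial state of the neighborhood, as in [1].
- **Response and signal timing.** We may add formulae $\Box(p\to\Diamond p')$, minimum and maximum green times, and phase orders. Let $I_i$ contain all configurations in which the monitor has not detected a violation. The controller must then work for any initial timers and pending requests.
- **Queue bounds.** For $\Box(\mathbf x_i\in X^{\rm safe})\wedge\Box\Diamond(\mathbf x_i\in X^0)$ with initial set $X^0\subseteq X^{\rm safe}$, take $A_i=I_i=X^0\times\{\text{no violation}\}$.

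## VI. Prices and Realizability

Suppose that $I_i\subseteq W_i$ for all $i$. For a *price vector* $w\in\mathbb R^{\mathcal E}$ with $w\ge0$, let $v_i(q,w)$ be the value in Fact 2 of the game on $W_i$ with reward $w\cdot r_i(q,a)$. Define

$$g_i(w)=\min_{q\in W_i}v_i(q,w),\qquad G(w)=\sum_ig_i(w)-\max_{\mathbf d\in\mathcal D_{\mathcal E}}w\cdot\mathbf d. \tag{5}$$

Thus $G(w)$ measures how fast the neighborhoods can reduce the priced content of the connectors without giving up their objectives.

Each $g_i$ is positively homogeneous. Since the entries of $r_i$ are bounded by $c$ and vanish outside $\mathcal E_i$, we have

$$|g_i(w)-g_i(w')|\le c\|w-w'\|_i,\qquad |G(w)-G(w')|\le3c\|w-w'\|. \tag{6}$$

We will not need $G$ to be convex or concave.

**Lemma 3.** *If the specification is $\delta$-realizable, then $I_i\subseteq W_i$ for all $i$. If Assumption 3 also holds, then $G(w)\ge98\varepsilon\|w\|$ for all $w\ge0$.*

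*Proof.* Fix a controller as in Definition 1. By Lemma 2(b), the adversary can follow any strategy of each local abstraction against the rounded actions $\hat a_i$. From a state outside $W_i$, it could thereby defeat the objective of neighborhood $i$. Hence $I_i\subseteq W_i$. For the same reason, every rounded action along every closed-loop trajectory is permitted.

We next show that the minimum in (5) is attained on $I_i$. A state from which a visit to $I_i\subseteq W_i$ can be forced is itself in $W_i$. So the strategy of Assumption 3 uses only permitted actions until it reaches $I_i$. Following it, and then playing optimally, shows that $v_i(q,w)\ge\min_{q'\in I_i}v_i(q',w)$ for all $q\in W_i$.

Now start each neighborhood in a state of $I_i$ of value $g_i(w)$. Let the adversary follow its optimal mean-payoff strategy in every neighborhood. On the connectors, let it apply a maximizer $\mathbf d^*$ in (5) and add $\delta$ vehicles everywhere. By (4) and Lemma 2(b),

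$$w\cdot y[t+1]-w\cdot y[t]\ \ge\ w\cdot\mathbf d^*+(\delta-2\varepsilon)\|w\|-\sum_iw\cdot r_i(q_i[t],\hat a_i[t]).$$

The upper limit of the time average of the $i$th reward is at most $g_i(w)$. Therefore

$$\liminf_{t\to\infty}\frac{w\cdot y[t]}{t}\ \ge\ 98\varepsilon\|w\|-G(w). \tag{7}$$

The left side is zero by Definition 1. ∎

The inequality of Lemma 3 ranges over a space whose dimension grows with $N$. On maps of polynomial growth, it is nearly enough to test it on bounded regions. Choose an integer $R\ge1$ with $\zeta^R\gamma(R)\le1/2$, and put

$$\mathcal B_j=\{e\in\mathcal E:\operatorname{dist}(j,\nu(e))\le R\}.$$

**Lemma 4.** *Let the map have growth $\gamma$. Suppose $G(w)\ge95\varepsilon\|w\|$ for every $w\ge0$ that is supported on a single set $\mathcal B_j$. Then $G(w)\ge91\varepsilon\|w\|$ for all $w\ge0$.*

*Proof.* Define

$$k_{ij}=\big(\zeta^{\operatorname{dist}(i,j)}-\zeta^R\big)^+,\qquad S_i=\sum_jk_{ij},\qquad \chi_j(i)=k_{ij}/S_i.$$

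Then $S_i\ge k_{ii}\ge1/2$ and $\sum_j\chi_j(i)=1$.

Let $i$ and $i'$ be adjacent. If $\operatorname{dist}(i,j)>R$, then $k_{ij}=k_{i'j}=0$. Otherwise

$$|k_{ij}-k_{i'j}|\le\kappa\zeta^{\operatorname{dist}(i,j)}=\kappa(k_{ij}+\zeta^R).$$

Summing gives $\sum_j|k_{ij}-k_{i'j}|\le\kappa(S_i+1/2)\le2\kappa S_i$. Consequently

$$\sum_j|\chi_j(i)-\chi_j(i')|\le\frac{\sum_j|k_{ij}-k_{i'j}|+|S_i-S_{i'}|}{S_i}\le4\kappa. \tag{8}$$

Given $w\ge0$, put $w^j_e=\chi_j(\nu(e))w_e$. Each $w^j$ is supported on $\mathcal B_j$, and $\sum_jw^j=w$. Homogeneity and (6) give

$$g_i(w^j)\le\chi_j(i)g_i(w)+c\sum_{e\in\mathcal E_i}|\chi_j(\nu(e))-\chi_j(i)|\,w_e .$$

Only connectors that start in $i$ contribute to the last sum. Summing over $i$ and $j$ and using (8), we obtain

$$\sum_{i,j}g_i(w^j)\le\sum_ig_i(w)+4\varepsilon\|w\|.$$

The maximum in (5) is subadditive in $w$. Hence

$$G(w)+4\varepsilon\|w\|\ \ge\ \sum_jG(w^j)\ \ge\ 95\varepsilon\sum_j\|w^j\|=95\varepsilon\|w\|.\qquad∎$$

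## VII. Synthesizing Decentralized Controllers

### A. The Price Controller

Suppose that $N\ge2$ and that $I_i\subseteq W_i$ for all $i$. Put

$$T=\lceil8n/\kappa\rceil,\qquad\lambda=\frac{\kappa}{4cT},$$

and divide time into *frames* of $T$ steps. In each frame, neighborhood $i$ proceeds as follows.

1. At the start of the frame, it computes $p_e=\exp(\lambda y_e)$ for $e\in\mathcal E_i$, and $P_i=\max_{e\in\mathcal E_i}p_e$. It rounds each $p_e/P_i$ down to a multiple of $\kappa/|\mathcal E_i|$. This gives a price vector $\pi$, extended by zero outside $\mathcal E_i$.
2. It follows the strategy of Fact 1 until its abstract state is in $A_i$.
3. For the rest of the frame, it follows the optimal strategy of Fact 2 for the reward $\pi\cdot r_i$.

Only finitely many vectors $\pi$ occur, so all these strategies can be tabulated offline. The memory consists of the monitor state, the vector $\pi$, a clock modulo $T$, and one bit. The tables depend on the rest of the network only through the constants $c$ and $\Lambda$.

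Define

$$\Gamma=\max_j\sum_{e\in\mathcal E}\zeta^{\operatorname{dist}(j,\nu(e))},\qquad L=3cT+\frac1\lambda\ln\frac{2\Gamma}{\kappa^2}. \tag{9}$$

**Lemma 5.** *Suppose $G(w)\ge91\varepsilon\|w\|$ for all $w\ge0$. Run the price controller in the free network, from initial configurations and with all $y_e[0]\le Y_0$. Then each neighborhood $i$ visits $A_i$ in every frame, and*

$$y_e[t]\le(Y_0-\delta t/2)^++L\qquad\text{for all $e$ and $t$.} \tag{10}$$

*Proof.* The controller uses only permitted actions. By Lemma 2(a), each abstract state stays in $W_i$, whatever the other neighborhoods do. The second stage of a frame takes fewer than $n<T$ steps. This proves the first claim.

To prove (10), fix a neighborhood $j$. At the start of frame $k$, define

$$w_e=\zeta^{\operatorname{dist}(j,\nu(e))}\exp(\lambda y_e[kT]),\qquad\Phi_k=\|w\|.$$

The controller does not depend on $j$. We show that it is nevertheless nearly optimal for these prices.

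*Step 1: one neighborhood.* Let $\bar r_i$ be the sum of the vectors $r_i(q_i[t],a_i[t])$ over the frame. Each step of the second stage earns at least $g_i(\pi)-2c\|\pi\|_i$. Together with (1), this gives

$$\pi\cdot\bar r_i\ge Tg_i(\pi)-4nc\|\pi\|_i. \tag{11}$$

Put $z=\zeta^{\operatorname{dist}(j,i)}$. By homogeneity, (11) also holds with $\pi$ replaced by $w'=zP_i\pi$.

For $e\in\mathcal E_i$, the neighborhood $\nu(e)$ is equal or adjacent to $i$. Hence $|zp_e-w_e|\le\kappa w_e$. The rounding satisfies $\|P_i\pi-p\|_i\le\kappa P_i\le\kappa\|p\|_i$. It follows that

$$\|w'-w\|_i\le3\kappa\|w\|_i,\qquad\|w'\|_i\le2\|w\|_i.$$

Using (6), the bound $\|\bar r_i\|_\infty\le cT$, and $8nc\le\varepsilon T$, we get

$$w\cdot\bar r_i\ \ge\ Tg_i(w)-(8nc+6\varepsilon T)\|w\|_i\ \ge\ Tg_i(w)-7\varepsilon T\|w\|_i. \tag{12}$$

*Step 2: all neighborhoods.* Let

$$\Delta=\sum_{t=kT}^{(k+1)T-1}\Big(\mathbf d_{\mathcal E}[t]-\sum_i\rho_i(\mathbf x_i[t],a_i[t])\Big),$$

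so that $|\Delta_e|\le2cT$. By Lemma 2(a), replacing $r_i$ by $\rho_i$ in (12) costs at most $\varepsilon T\|w\|_i$. Summing over $i$ gives

$$w\cdot\Delta\le-TG(w)+16\varepsilon T\|w\|\le-75\varepsilon T\,\Phi_k. \tag{13}$$

*Step 3: the potential.* If $y_e[kT]\ge cT$, then Lemma 1(b) gives $y_e\ge c$ at every step of the frame. Lemma 1(c) then gives $y_e[(k+1)T]\le y_e[kT]+\Delta_e$. If instead $y_e[kT]<cT$, then $y_e[(k+1)T]\le3cT$, and $\exp(3\lambda cT)\le2$. In both cases,

$$\exp(\lambda y_e[(k+1)T])\le\exp(\lambda y_e[kT])\exp(\lambda\Delta_e)+2.$$

Since $|\lambda\Delta_e|\le1$, we have

$$\exp(\lambda\Delta_e)\le1+\lambda\Delta_e+\lambda^2\Delta_e^2\le1+\lambda\Delta_e+\lambda\varepsilon T.$$

Multiplying by the distance weights, summing over $e$, and using (13), we obtain

$$\Phi_{k+1}\le(1-74\lambda\varepsilon T)\Phi_k+2\Gamma\le(1-\lambda\delta T/2)\Phi_k+2\Gamma.$$

Here $\lambda\delta T/2=12.5\kappa^2<1$ and $\Phi_0\le\Gamma\exp(\lambda Y_0)$. Iterating gives

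$$\Phi_k\le\Gamma\exp\big(\lambda(Y_0-\delta kT/2)\big)+\frac{\Gamma}{\kappa^2}\le\frac{2\Gamma}{\kappa^2}\exp\big(\lambda(Y_0-\delta kT/2)^+\big).$$

For a given connector $e$, take $j=\nu(e)$, so that $\exp(\lambda y_e[kT])\le\Phi_k$. This proves (10) at the start of each frame with $3cT$ to spare. Within a frame, $y_e$ rises by at most $2cT$, and the right side of (10) falls by at most $\delta T/2\le cT$. ∎

### B. Completeness and Computational Requirements

**Theorem 1.** *Fix $b$ and a rational $\delta\in(0,1]$. Consider networks of local size $b$ with $N\ge2$ neighborhoods and deterministic Büchi objectives. Suppose Assumptions 1–3 hold (meters, independent disturbances, and recoverability), and let $L$ be given by (9).*

*(a) On any map, if the specification is $\delta$-realizable, then the price controller solves the Control Synthesis Problem whenever every connector has storage at least $Y_0+L$. It also guarantees (10). The controller is constructed in $O(N)$ operations, and $L=O(\log N)$.*

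*(b) If the map has growth $\gamma$ for a fixed polynomial $\gamma$, then $L=O(1)$. Moreover, an algorithm using $O(Nn_{\mathcal D})$ arithmetic operations returns one of the following two statements, and the statement it returns is true:*

- *The price controller solves the problem and guarantees (10) whenever every connector has storage at least $Y_0+L$.*
- *The specification is not $\delta$-realizable.*

*The implied constants depend only on $b$ and $\delta$, and in (b) also on $\gamma$.*

*Proof.* (a) Lemma 3 supplies the hypotheses of Lemma 5. By (10), the closed-loop trajectories of the free network satisfy $y\le y^{\max}$. They are therefore also the closed-loop trajectories of the given network. Each neighborhood solves a bounded number of games of bounded size. Finally, $\Gamma\le|\mathcal E|\le bN$.

(b) We have $\Gamma\le b\sum_{r\ge0}\gamma(r)\zeta^r<\infty$, so $L=O(1)$. The algorithm is as follows.

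1. Compute the sets $W_i$. If $I_i\not\subseteq W_i$ for some $i$, return the second statement.
2. For each $j$, take a rational $\kappa$-net of the vectors $w\ge0$ that are supported on $\mathcal B_j$ and have $\|w\|=1$. If $G(w)<98\varepsilon$ at some point of a net, return the second statement.
3. Otherwise, return the first statement.

The answers in steps 1 and 2 are correct by Lemma 3. If step 3 is reached, then (6) and homogeneity give $G(w)\ge95\varepsilon\|w\|$ for all $w\ge0$ supported on a single $\mathcal B_j$. Lemmas 4 and 5 then give the first statement, as in (a).

The radius $R$ does not depend on $N$, so each net can be chosen of bounded size. At a net point, $g_i(w)=0$ unless $\mathcal E_i$ meets $\mathcal B_j$. Evaluating $G(w)$ thus requires a bounded number of local games and one pass over the $n_{\mathcal D}$ boxes. ∎

**Corollary 1.** *In Theorem 1(a), let each local objective be a recurrence formula $\varphi_i$ as in Section V-B, so that Assumption 3 is automatic. If the specification is $\delta$-realizable and all storages are at least $Y_0+L$, then the price controller enforces*

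$$\bigwedge_i\varphi_i\ \wedge\ \bigwedge_{e\in\mathcal E}\big(\Box(y_e\le Y_0+L)\wedge\Diamond\Box(y_e\le L)\big)$$

*from every state of the network whose connector queues are at most $Y_0$.*

*Proof.* Take $I_i=\mathcal X_i\times M_i$ and apply (10). ∎

*Remark 1.* A failure in step 2 locates a bottleneck. By (7), against any controller that meets the local objectives in the perturbed network, the adversary can make the total queue on the bounded set $\mathcal B_j$ grow linearly. The first statement in (b) does not use Assumption 3, so it is sound for all deterministic Büchi objectives.

*Remark 2.* For fixed $b$, the ratio $L/\ln(2\Gamma)$ is bounded by a polynomial in $1/\delta$. Travel times add only the vehicles in transit. Suppose that up to $\ell_e$ of the vehicles on connector $e$ are not yet available for release at any time. Lemma 1 then holds with $y_e-\ell_e$ in place of $y_e$. If the prices are computed from $y_e-\ell_e$, the proof of Lemma 5 gives (10) with $L+\ell_e$ in place of $L$.

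### C. Lower Bounds

We now show that four of the hypotheses cannot be removed. The reductions use standard encodings of alternating machines, tilings, and Post's correspondence problem.

In the *gap problem* we take $Y_0=0$ and must distinguish two cases:

- The specification is $\frac1{10}$-realizable by a controller that keeps all $y_e\le3/2$.
- The unperturbed Control Synthesis Problem has no solution.

**Theorem 2.** *There is a local size $b$ for which (a)–(c) hold.*

*(a) (Short roads.) The gap problem is EXPTIME-hard when the map is a path, Assumptions 1–3 hold, and each connector has storage $3/2$.*

*(b) (No meters.) It is EXPTIME-hard when the map is a path, Assumptions 2 and 3 hold, and $u_e\equiv c_e$, for any storages of at least $3/2$.*

*(c) (No recoverability.) It is NP-hard when the map is a square grid and Assumptions 1 and 2 hold, for any storages of at least $3/2$.*

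*(d) (No margin.) For one fixed network, with no connectors and a constant disturbance, it is undecidable whether a given LTL formula can be enforced from every initial state. This holds for formulae that have monitors with $A=I$.*

*Proof.* Parts (a)–(c) share one construction. Let $\Xi$ be a finite alphabet. On the boundary between two adjacent neighborhoods, call one upstream and the other downstream, and place one connector for each $\xi\in\Xi$.

Each connector has saturation flow $3/2$, and its outflow leaves the network. It is fed, with turn ratio one, by its own internal entry link, called its *source*. A source has saturation flow $1$, capacity $3$, constant arrivals $2$, and initial queue at least $1$. Its queue therefore stays at least $1$, also under perturbation. Every source and every connector ends at its own intersection, which may be red or green.

The monitors divide time into *rounds* of three steps. A neighborhood *displays* $\xi$ on a boundary if, in the first two steps, the signal for $\xi$ is the only one of its signals on that boundary that is green. The monitors require one symbol to be displayed on each boundary in each round. In the third step, they require all sources to be red and all connectors to be green. A violation leads to a rejecting sink.

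Suppose the two sides always display the same symbol and the meters are fully open. With $\delta=1/10$, every connector then starts each round with at most $\delta$ vehicles and never holds more than $1+\delta$. If the two sides disagree in the unperturbed free network, some connector receives two vehicles before it releases any.

(a) By [21] and padding, there is a fixed alternating Turing machine that decides an EXPTIME-complete language, stays within its end-marked input, and halts on every branch. We may assume that it has at most two choices per step and moves its head at every step. Modify it so that, instead of accepting, it restores its initial configuration from a copy of the input and starts again.

Use one neighborhood per tape cell. Let $\Xi$ consist of the transitions of the machine and a blank. Give each neighborhood a *coin*: an always actuated entry link with capacity and saturation flow $1$ and arrivals in $[0,1]$, whose outflow leaves the network. The adversary decides at every step whether its queue exceeds $1/2$.

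A monitor stores its tape symbol, and also the machine state if the head is at its cell. It enforces the following rules.

- The cell with the head displays an applicable transition on the side to which that transition moves, and a blank on the other side. In a universal state, the transition must be the one selected by the coin at the start of the round.
- Any other cell displays blanks, except that on one side it may display a transition that moves the head into the cell from that side.
- At the end of the round, the stored data are updated according to the displays. A rejecting machine state leads to the sink.

Let $A_i=I_i$ consist of the configurations with the initial monitor state and all source queues at least $1$. Assumption 3 holds, and there are finitely many types of neighborhood.

If all displays agree across all boundaries, the rounds simulate the machine. If the machine accepts, the controller follows a winning strategy for the existential choices, and every monitor returns to its initial state infinitely often. This works under perturbation with $y_e\le1.1$. If the machine rejects, a controller that respects the storage must keep all displays in agreement. The adversary then uses the coins to reach a rejecting state.

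(b) Make every connector always actuated. Let it feed its own always actuated internal *detector* link, with capacity $5$, saturation flow $2$, and initial queue at most $2$. The outflow of a detector leaves the network. The downstream neighborhood now displays its symbol on dummy signals that carry no traffic. In the third step, its monitor also rejects if the detector of an undisplayed symbol holds more than $1/2$. The sets $A_i=I_i$ include the bound of $2$ on the detectors.

Under agreement, those detectors hold at most $2\delta$ at that step, all detectors hold at most $2$, and all connectors hold at most $1+\delta$. Under disagreement, one of those detectors holds $1$ in the unperturbed network, whatever the storage. The argument of (a) now applies.

(c) For a suitable fixed set of Wang tiles, it is NP-complete to decide whether a given first row extends to a tiling of a square [22]. Use one neighborhood per position, and let $\Xi$ be the set of edge colors. Each monitor requires its neighborhood to display the colors of one and the same tile in all rounds. In the first row, this tile is prescribed. All configurations outside the sink are accepting.

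A tiling gives a controller whose displays always agree. If there is no tiling, some boundary disagrees in every round. One of its connectors then gains $2$ and loses at most $3/2$ per round, so it exceeds any storage.

(d) Take two intersections $v$ and $v'$. Links $\mathsf a_1,\mathsf a_2,\mathsf z$ run from $v$ to $v'$. Links $\mathsf b_1,\mathsf b_2$ run from $v'$ to $v$, and entry links $\mathsf s_1,\mathsf s_2$ end at $v$. For $r=1,2$, the nonzero turn ratios are

$$\beta_{\mathsf s_r\mathsf a_r}=\beta_{\mathsf a_r\mathsf b_r}=1,\qquad\beta_{\mathsf b_r\mathsf a_r}=\beta_{\mathsf b_r\mathsf z}=1/3.$$

All capacities are $20$. The entry links have saturation flow $1$ and arrivals $1$. The other links have saturation flow $5$ and no arrivals. A phase actuates at most one link. Let $\mathit{init}$ state that $x_{\mathsf a_2}=3$, that $x_{\mathsf s_1}=x_{\mathsf s_2}=1$, and that all other links are empty.

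For $k\in\{0,1,2\}$, let $O_r(k)$ be the sequence that actuates one link per step: first $\mathsf a_r$, then $\mathsf b_r$, then $\mathsf z$, and then $\mathsf s_r$ a total of $k$ times. It maps $x_{\mathsf a_r}\in[0,3]$ to $x_{\mathsf a_r}/3+k\in[0,3]$, and it leaves $\mathsf b_r$ and $\mathsf z$ empty.

Encode a word $k_1\cdots k_m$ over $\{1,2\}$ by $\sum_jk_j3^{j-m}$. This encoding is injective. Append a letter $k$ to a first word by $O_1(k)$, and to a second word by $O_2(2-k)$. Starting from $\mathit{init}$, the codes of the two words are then $x_{\mathsf a_1}$ and $3-x_{\mathsf a_2}$. The *test* sequence $\mathsf a_1,\mathsf b_1,\mathsf a_2,\mathsf b_2$ ends with $x_{\mathsf z}=1$ exactly when the words are equal.

Take an instance of Post's correspondence problem over $\{1,2\}$, which is undecidable [23]. Define three formulae using only $\bigcirc$ and Boolean operators:

- $\mathit{red}$ states that no link is actuated.
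- $\mathit{pair}$ states that the following steps append one of the given pairs of words, and that $\mathit{red}$ holds immediately afterwards.
- $\mathit{test}$ states that the following steps perform the test and end with $x_{\mathsf z}=1$.

The formula

$$\mathit{init}\to\Big(\mathit{red}\wedge\mathit{pair}\wedge\bigcirc\big((\mathit{red}\to\mathit{pair})\ \mathsf U\ (\mathit{red}\wedge\mathit{test})\big)\Big)$$

can be enforced if and only if the instance has a solution. It has a deterministic monitor with an initial state $m_0$ that is never revisited and an absorbing accepting state $m_1$. We take $A=I=\mathcal X\times\{m_0,m_1\}$. ∎

The proof of (c) also works if each neighborhood need only display a fixed tile from some round onward. Unless P = NP, the algorithm of Theorem 1(b) therefore cannot be extended to all disjunctions of $\Diamond\Box$ formulae combined with timing constraints.

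## VIII. Case Study

We give a network to which Theorem 1 applies, but for which no fixed contracts on individual connectors can succeed. It has four neighborhoods and four connectors, and the connectors have no exogenous arrivals.

- Neighborhood 1 has two always actuated entry links with capacity $40$ and saturation flow $20$. They feed $e_1$ and $e_2$ respectively. Its disturbance set is $([0,16]\times\{0\})\cup(\{0\}\times[0,16])$. Both queues start at or below $20$ and must remain so.
- Neighborhoods 2 and 3 are single intersections. They pass $e_1$ into $e_3$ and $e_2$ into $e_4$, with saturation flow $25$, and they have trivial objectives.
- Neighborhood 4 is one intersection that actuates either $e_3$ or $e_4$, with saturation flow $20$. It must hold each phase for at least two steps, from any initial timer state.

All these objectives have $A_i\subseteq I_i$.

The specification is $\frac12$-realizable. Open all meters and keep $e_1$ and $e_2$ green. The entry links, $e_1$, and $e_2$ then discharge completely at every step. After a transient, $e_3$ and $e_4$ together receive at most $16+6\delta=19$ vehicles per step. Every two steps, let neighborhood 4 select its longer queue. Whenever the two queues total at least $80$, it releases $40$ vehicles while at most $38$ arrive, so they stay bounded. By Theorem 1, the price controller solves the problem on sufficiently long roads.

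Now suppose that each connector is assigned a fixed set of inflow sequences, guaranteed upstream and assumed downstream, separately from the other connectors. The adversary may use either entry link forever. The sets for $e_3$ and $e_4$ must therefore each contain a sequence of mean rate $16$. Neighborhood 4 would have to serve a total rate of $32>20$. No such contracts exist, however long the roads are.

The corridor objective of [1] also has the form treated here, if each intersection is a neighborhood and the corridor links are metered connectors. Its fairness and minimum green requirements are local, and we impose them from any initial timer state. Its persistence requirement on the corridor queues corresponds to (10), with $L$ in place of the threshold of $30$ vehicles. Theorem 1 says nothing about that smaller threshold.

## IX. Conclusions

For recoverable neighborhoods of bounded size, with independent disturbances and deterministic Büchi objectives, long metered roads make decentralized synthesis complete up to the margin of Definition 1. On maps of polynomial growth, the required road storage is independent of the network size, and synthesis and certification take linear time. With short or unmetered roads, the corresponding problem is EXPTIME-hard even on a corridor.

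The bound on the storage is the main obstacle to practical use. It comes partly from the worst-case loss $4nc$ in (11), which can be replaced by the loss computed from the actual local strategies. We do not know the best dependence on $\delta$, whether logarithmic storage is necessary on general maps, or whether the tolerance to departing drivers can be removed from Definition 1.
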